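\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Hn}{\mathcal{H}^n}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pol}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Vu}{\mathcal{V}_{\mathrm{u}}}
\newcommand{\Vl}{\mathcal{V}_{\mathrm{l}}}
\newcommand{\Iu}{\mathcal{I}_{\mathrm{u}}}
\newcommand{\Il}{\mathcal{I}_{\mathrm{l}}}
\newcommand{\xu}{x_{\mathrm{u}}}
\newcommand{\xl}{x_{\mathrm{l}}}
\newcommand{\normal}{\mathrm{n}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
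\newtheorem{remark}[theorem]{Remark}

\title{An elementary proof of the stability criteria for polarization\\
over locally analytic hypersurfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}.
Mi, Gon\c{c}alves and Markdahl gave geometric conditions under which two groups of agents,
following a gradient flow on a hypersurface, have asymptotically stable polarized equilibria.
The network is connected, and the hypersurface is analytic near the equilibria.
Their proof rests on the \L{}ojasiewicz gradient inequality.
We give a self-contained proof in which that inequality is replaced by a short induction on roots of polynomials.
One argument covers all four of their geometric scenarios.
When the groups repel, we assume that the polarized set is compact.
The original paper asserts and uses this compactness, and we show by an example that it cannot simply be omitted.

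\section{Introduction}

Picture two camps of agents on a curved surface.
Each agent moves toward its neighbors in its own camp, and either toward or away from its neighbors in the other.
Camps that attract can be held apart in the two hollows of an apple, and camps that repel can come to rest at the two tips of a lemon.
The main result of Mi, Gon\c{c}alves and Markdahl \cite[Thms.~14 and~18]{MGM} gives conditions
under which these polarized states are asymptotically stable, for every connected network and every surface that is analytic near them.
Two variants concern donut-shaped surfaces \cite[Props.~25 and~27]{MGM}.

The geometric conditions easily make the polarized states local minimizers of a disagreement function.
The difficulty is to exclude other equilibria that accumulate at these minimizers, which may be arbitrarily degenerate.
In \cite{MGM} this is done by quoting the \L{}ojasiewicz gradient inequality,
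as Markdahl had done for consensus \cite[Prop.~5]{Markdahl}.
Absil and Kurdyka \cite{AK} used the same inequality to relate local minimality and stability for general analytic gradient flows.
Its standard proofs use the theory of semianalytic or subanalytic sets, or resolution of singularities; see Feehan \cite{Feehan}.
Yoshizawa \cite[App.~A]{Yoshizawa} gives a treatment by Newton--Puiseux series in at most three variables.
All that is needed here is a weaker fact: an analytic function is locally constant on its critical set.
This fact is classical. It is the analytic Morse--Sard theorem of Sou\v{c}ek and Sou\v{c}ek \cite{SS},
and is usually derived from the local structure of analytic varieties or from the curve selection lemma.

Our contribution is a proof of the polarization theorems that uses none of these results.
To see that a point is not critical for \(f\), we pass a curve \(z(s)\) through it with \(f(z(s))=s\).
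We build the curve one coordinate at a time, by following a root of a polynomial.
The tools are the residue theorem, symmetric polynomials, continuity of roots, and the implicit function theorem.
The idea of eliminating variables by discriminants and then lifting along roots comes from Zariski equisingularity,
as developed by Varchenko and by Parusi\'nski and P\u{a}unescu; see \cite[\S2]{Parusinski} and \cite{PP}.
Those works construct a trivialization of a whole neighborhood.
We need one arbitrarily short curve, with no control of its dependence on the starting point, and this takes half a page.
On the geometric side, we replace the separate treatments of attraction and repulsion by one condition on a single edge.

One point in the statement needs care.
In the repulsive case, \cite[Prop.~16]{MGM} asserts that the polarized set is compact, and the stability proof there depends on this.
Compactness does not follow from the other hypotheses, so we state it as an assumption.
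In \S\ref{sec:rim} we show that without it the conclusion can fail, for the usual distance to a set,
and we determine exactly when the conclusion survives, given analyticity near the closure of the set.
The almost global statement for spheres \cite[Thm.~24]{MGM},
deduced there from a known consensus theorem by a change of variables, is a separate result that we do not reprove.

\section{Setup}

\subsection{The manifold}

Let \(\Hn=\{y\in\R^{n+1}\mid c(y)=0\}\) be compact, where \(c\) is \(C^2\) and \(\nabla c\neq0\) on \(\Hn\).
Write \(\normal(x)\) for the outward unit normal, and \(h_x(y)=\langle\normal(x),y\rangle\) for the height along it.
Following \cite{MGM}, a small open neighborhood of \(x\) in \(\Hn\) is a \emph{dimple} with bottom \(x\)
if \(x\) is a strict local minimizer of \(h_x\) on \(\Hn\).
It is a \emph{pimple} with bottom \(x\) if \(x\) is a strict local maximizer.
Throughout, \(\xu\) and \(\xl\) are distinct points of \(\Hn\), and \(D=\norm{\xu-\xl}\).

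\subsection{The network and its dynamics}

The agents \(1,\dots,N\) are the vertices of a connected undirected graph,
with weights \(a_{ij}=a_{ji}>0\) on its edges.
They are split into nonempty groups \(\Vu\) and \(\Vl\).
The edges within a group form the set \(\E_+\), and the edges between the groups form the nonempty set \(\E_-\).
A configuration \(\chi=(x_i)_{i=1}^N\) in \(\X=(\Hn)^N\) is \emph{polarized}
if \(x_i=x_j\) on \(\E_+\) and \(x_i\neq x_j\) on \(\E_-\).
We write \(\chi[x,y]\) for the configuration with all of \(\Vu\) at \(x\) and all of \(\Vl\) at \(y\),
and put \(\chi^*=\chi[\xu,\xl]\).

Let \(\sigma=1\) if the groups attract and \(\sigma=-1\) if they repel. The disagreement function is
\begin{equation}\label{eq:V}
  V(\chi)=\frac12\sum_{\{i,j\}\in\E_+}a_{ij}\norm{x_i-x_j}^2
  +\frac12\sum_{\{i,j\}\in\E_-}a_{ij}\,\sigma\bigl(\norm{x_i-x_j}^2-D^2\bigr).
\end{equation}
Up to an additive constant, this is the function \(V_+\) or \(V_-\) of \cite{MGM}.
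The agents follow \(\dot\chi=-\grad V\) on \(\X\), that is,
\begin{equation}\label{eq:flow}
  \dot x_i=-\bigl(I-\normal(x_i)\normal(x_i)^{\top}\bigr)\nabla_iV(\chi).
\end{equation}
This is a \(C^1\) vector field on a compact manifold, so solutions are unique and exist for all time.
Along them, \(\dot V=-\norm{\grad V}^2\).

\subsection{Stability and analyticity}

For a nonempty set \(S\subset\X\), let \(\dist(\chi,S)=\inf_{\eta\in S}\norm{\chi-\eta}\).

\begin{definition}\label{def:stable}
  A set \(S\) of equilibria is Lyapunov stable if for every \(\epsilon>0\) there is \(\delta>0\)
  such that all solutions with \(\dist(\chi(0),S)<\delta\) satisfy \(\dist(\chi(t),S)<\epsilon\) for \(t\geq0\).
  It is asymptotically stable if moreover \(\dist(\chi(t),S)\to0\) whenever \(\dist(\chi(0),S)\) is small enough.
\end{definition}

The definition in \cite{MGM} is written with the Hausdorff distance; Remark~\ref{rem:hausdorff} covers that reading too.
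We say that \(\X\) is \emph{analytic near \(S\)} if some open neighborhood of \(S\) in \(\X\)
is a real-analytic submanifold of \(\R^{(n+1)N}\).
Since \(V\) is a polynomial, it is then real analytic in local charts around the points of \(S\).

\section{Roots}
\label{sec:roots}

We begin with a weak form of Weierstrass preparation. We include its textbook proof \cite[Ch.~0, \S1]{GH}.

\begin{lemma}\label{lem:prep}
  Let \(F(w,\zeta)\) be holomorphic near the origin of \(\CC^d\times\CC\), with \(F(0,\cdot)\not\equiv0\).
  Near the origin, \(F\) has the same zeros as a monic polynomial in \(\zeta\), possibly of degree zero,
  whose coefficients are holomorphic in \(w\).
\end{lemma}

\begin{proof}
  Choose a small circle \(|\zeta|=\rho\) on which \(F(0,\cdot)\) has no zero. For small \(w\), the integrals
  \[
    \frac1{2\pi i}\oint_{|\zeta|=\rho}\zeta^j\,\frac{\partial_\zeta F(w,\zeta)}{F(w,\zeta)}\,d\zeta,
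    \qquad j=0,1,2,\dots,
  \]
  are holomorphic in \(w\) and equal the power sums of the zeros of \(F(w,\cdot)\) inside the circle.
  The case \(j=0\) shows that the number of these zeros is constant.
  By Newton's identities, the monic polynomial with these zeros has holomorphic coefficients.
\end{proof}

The next lemma is the heart of the proof.
We shall apply it to a single function, but the induction needs finitely many.

\begin{lemma}\label{lem:curve}
  Let \(\mathcal F\) be a finite set of functions of \((s,z)\in\CC\times\CC^d\), holomorphic near the origin.
  Through every point \(p=(s_0,z_0)\) close enough to the origin and with \(s_0\neq0\),
  there passes a holomorphic curve \(s\mapsto(s,z(s))\), defined for \(s\) near \(s_0\),
  such that each \(F\in\mathcal F\) that vanishes at \(p\) vanishes along the curve.
\end{lemma}

\begin{proof}
  Only the zero sets in \(\{s\neq0\}\) matter.
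  We may therefore discard the functions that vanish identically near the origin,
  and divide the others by powers of \(s\) so that \(F(0,\cdot)\not\equiv0\) for every \(F\in\mathcal F\).
  We argue by induction on \(d\).
  If \(d=0\), no \(F\) vanishes near the origin and there is nothing to prove.

  Let \(d\geq1\).
  As the last coordinate axis of \(\CC^d\), choose a line on which no \(F(0,\cdot)\) vanishes identically.
  Any direction in which their lowest-order homogeneous parts are all nonzero will do.
  Write \(z=(z',\zeta)\), \(w=(s,z')\) and \(p=(w_0,\zeta_0)\).
  By Lemma~\ref{lem:prep} we may assume that each \(F\) is a monic polynomial in \(\zeta\).
  Let \(W\) be their product, let \(r_1(w),\dots,r_k(w)\) be its roots, listed with multiplicity, and put
  \[
    \Delta(w,T)=\prod_{a,b=1}^k\bigl(T-r_a(w)+r_b(w)\bigr).
  \]
  The coefficients of this polynomial in \(T\) are symmetric polynomials in the roots, so they are holomorphic in \(w\).
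  Apply the induction hypothesis to these coefficients, to obtain a curve \(w(s)=(s,z'(s))\) through \(w_0\).

  \emph{Multiple roots of \(W\) do not split along this curve.}
  Indeed, the order of vanishing of \(\Delta(w,\cdot)\) at \(T=0\) is the number of pairs \((a,b)\) with \(r_a(w)=r_b(w)\).
  Coefficients that vanish at \(w_0\) also vanish at \(w(s)\), so there are at least as many such pairs at \(w(s)\) as at \(w_0\).
  By continuity of roots, we can number the roots so that \(r_a(w(s))\to r_a(w_0)\) as \(s\to s_0\).
  Distinct roots then stay distinct for \(s\) near \(s_0\), and the count forces equal roots to stay equal.

  If \(W(p)\neq0\), no \(F\) vanishes at \(p\) and we take \(\zeta(s)=\zeta_0\).
  Otherwise \(\zeta_0\) is a root of \(W(w_0,\cdot)\) of some multiplicity \(\mu\).
  By the previous paragraph, \(W(w(s),\cdot)\) has a single root \(\zeta(s)\) near \(\zeta_0\), again of multiplicity \(\mu\).
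  It solves \(\partial_\zeta^{\mu-1}W(w(s),\zeta)=0\), and \(\partial_\zeta^{\mu}W(p)\neq0\),
  so \(\zeta(s)\) is holomorphic by the implicit function theorem.
  If \(F(p)=0\), then \(F(w(s),\cdot)\) has a root near \(\zeta_0\), by continuity of roots.
  This root is also a root of \(W(w(s),\cdot)\), so it is \(\zeta(s)\).
  In both cases \(z(s)=(z'(s),\zeta(s))\) is as required.
\end{proof}

\begin{corollary}[cf.\ \cite{SS}]\label{cor:critical}
  Let \(f\) be real analytic near \(0\in\R^d\), with \(f(0)=0\).
  Then \(f\) vanishes at all of its critical points close enough to \(0\).
\end{corollary}

\begin{proof}
  Extend \(f\) holomorphically by its power series. Let \(z_0\in\R^d\) be close to \(0\), with \(s_0=f(z_0)\neq0\).
  Lemma~\ref{lem:curve}, applied to \(F(s,z)=f(z)-s\), gives a curve with \(z(s_0)=z_0\) and \(f(z(s))=s\).
  Differentiating at \(s_0\) shows that \(\nabla f(z_0)\neq0\).
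\end{proof}

\section{Fruits}
\label{sec:fruits}

We return to the flow \eqref{eq:flow}. The first step is the standard Lyapunov argument.

\begin{proposition}\label{prop:lyapunov}
  Suppose that \(V\geq0\) on an open set \(\Omega\subset\X\), and that \(S=\{\chi\in\Omega\mid V(\chi)=0\}\) is nonempty and compact.
  Then \(S\) is a Lyapunov stable set of equilibria. If \(\X\) is analytic near \(S\), then \(S\) is asymptotically stable.
\end{proposition}

\begin{proof}
  The points of \(S\) are local minimizers, hence equilibria.
  Take any \(\epsilon>0\) so small that the compact set \(K=\{\dist(\cdot,S)\leq\epsilon\}\) lies in \(\Omega\).
  By compactness there are \(m>0\) and \(\delta\in(0,\epsilon)\) such that
  \(V\geq m\) where \(\dist(\cdot,S)=\epsilon\), and \(V<m\) where \(\dist(\cdot,S)<\delta\).
  Since \(V\) does not increase, a solution that starts within distance \(\delta\) of \(S\) never reaches distance \(\epsilon\).
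  This proves Lyapunov stability.

  In the analytic case, Corollary~\ref{cor:critical} gives each point of \(S\) a neighborhood in which every equilibrium has \(V=0\).
  Take \(\epsilon\) so small that these neighborhoods cover \(K\).
  Along a solution as above, \(\int_0^\infty\norm{\grad V}^2\,dt\leq V(\chi(0))\).
  So there are times \(t_k\to\infty\) such that \(\chi(t_k)\) converges to an equilibrium in \(K\).
  Hence the monotone function \(V(\chi(t))\) tends to \(0\).
  Every limit point of the solution is therefore a zero of \(V\) in \(K\), and so \(\dist(\chi(t),S)\to0\).
\end{proof}

The geometry enters through one condition on the two ends of an edge in \(\E_-\).

\begin{assumption}\label{ass:edge}
  The sets \(\Iu\ni\xu\) and \(\Il\ni\xl\) are open in \(\Hn\), and for all \(x\in\Iu\) and \(y\in\Il\),
  \[
    \sigma\bigl(\norm{x-y}^2-D^2\bigr)\geq0,\qquad\text{with equality only if }x+y=\xu+\xl.
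  \]
\end{assumption}

The associated set of polarized configurations, which contains \(\chi^*\), is
\begin{equation}\label{eq:C}
  \Pol=\{\chi[x,y]\mid x\in\Iu,\ y\in\Il,\ \norm{x-y}=D\}.
\end{equation}

\begin{proposition}\label{prop:edge}
  Under Assumption~\ref{ass:edge}, suppose that \(\Pol\) is compact.
  Then \(\Pol\) is a Lyapunov stable set of equilibria, and it is asymptotically stable if \(\X\) is analytic near \(\Pol\).
\end{proposition}

\begin{proof}
  Let \(\Omega\) be the open set of configurations with \(\Vu\) in \(\Iu\) and \(\Vl\) in \(\Il\).
  Every term of \eqref{eq:V} is nonnegative on \(\Omega\) and zero on \(\Pol\).
  Conversely, let \(\chi\in\Omega\) have \(V(\chi)=0\), so that every term vanishes.
  Put \(\tilde x_i=x_i\) for \(i\in\Vu\), and \(\tilde x_i=\xu+\xl-x_i\) for \(i\in\Vl\).
  Then \(\tilde x_i=\tilde x_j\) on every edge. The graph is connected, so all the \(\tilde x_i\) coincide.
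  Thus \(\chi=\chi[x,y]\) for some \(x\in\Iu\) and \(y\in\Il\), and any edge of \(\E_-\) gives \(\norm{x-y}=D\).
  So \(\Pol\) is the zero set of \(V\) in \(\Omega\), and Proposition~\ref{prop:lyapunov} applies.
\end{proof}

The reflection in this proof is Altafini's gauge transformation \cite{Altafini}, which is used in \cite{MGM} for the sphere.
We apply it only to the case of equality, so \(\Hn\) need not be symmetric.

\subsection{Apple}

\begin{theorem}\label{thm:apple}
  Let \(\sigma=1\) and \(\nu=(\xu-\xl)/D\).
  Suppose that \(\xu\) is a strict local minimizer and \(\xl\) a local maximizer of \(\langle\nu,\cdot\rangle\) on \(\Hn\).
  Then \(\chi^*\) is a Lyapunov stable polarized equilibrium, and it is asymptotically stable if \(\X\) is analytic near \(\chi^*\).
\end{theorem}

\begin{proof}
  For \(x\) and \(y\) in small enough neighborhoods \(\Iu\) of \(\xu\) and \(\Il\) of \(\xl\),
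  \[
    \norm{x-y}\geq\langle\nu,x-y\rangle\geq\langle\nu,\xu-\xl\rangle=D.
  \]
  Equality throughout forces \(x=\xu\) and \(x-y=D\nu\), hence \(y=\xl\).
  So Assumption~\ref{ass:edge} holds with \(\Pol=\{\chi^*\}\), and Proposition~\ref{prop:edge} applies.
\end{proof}

In \cite[Thm.~14]{MGM}, the points \(\xu\) and \(\xl\) are dimple bottoms, \(\xu-\xl\) is parallel to \(\normal(\xu)\),
and \(\xl\) is a local maximizer of \(h_{\xu}\) with \(h_{\xu}(\xl)<h_{\xu}(\xu)\).
Then \(\nu=\normal(\xu)\), so that theorem is a case of Theorem~\ref{thm:apple}.

\subsection{Lemon}

\begin{theorem}\label{thm:lemon}
  Let \(\sigma=-1\). Let \(\Iu\ni\xu\) and \(\Il\ni\xl\) be open in \(\Hn\)
  and contained in the closed ball with center \(x_o=(\xu+\xl)/2\) and radius \(D/2\).
  Suppose that the set \(\Pol\) in \eqref{eq:C} is compact.
  Then \(\Pol\) is a Lyapunov stable set of polarized equilibria, and it is asymptotically stable if \(\X\) is analytic near \(\Pol\).
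\end{theorem}

\begin{proof}
  For \(x\in\Iu\) and \(y\in\Il\), the parallelogram law gives
  \[
    \norm{x-y}^2+\norm{x+y-2x_o}^2=2\norm{x-x_o}^2+2\norm{y-x_o}^2\leq D^2.
  \]
  So Assumption~\ref{ass:edge} holds, and Proposition~\ref{prop:edge} applies.
\end{proof}

When \(\Iu\) and \(\Il\) are pimples with bottoms \(\xu\) and \(\xl\),
the set \(\Pol\) is the set \(\mathcal C_{\mathrm{lem}}\) of \cite{MGM}.
We obtain \cite[Thm.~18]{MGM}, with the compactness it uses made explicit.

\subsection{Sphere}

On the unit sphere with \(\sigma=-1\), take \(\xl=-\xu\) and let both \(\Iu\) and \(\Il\) be the whole sphere.
Then \(\Pol\) is the compact set of all antipodal configurations \(\chi[x,-x]\).
By Theorem~\ref{thm:lemon} it is asymptotically stable, which is \cite[Cor.~22]{MGM}.

\section{Donuts}

Theorems~\ref{thm:apple} and~\ref{thm:lemon} do not refer to the orientation of \(\Hn\), so the two donuts need no further proof.
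The lemon donut \cite[Prop.~25]{MGM}, with the same compactness proviso,
is Theorem~\ref{thm:lemon} for a pair of dimples.
In the apple donut \cite[Prop.~27]{MGM}, the groups attract, \(\xu\) and \(\xl\) are pimple bottoms, \(\xu-\xl\) is parallel to \(\normal(\xu)\),
and \(\xl\) is a local minimizer of \(h_{\xu}\) with \(h_{\xu}(\xl)>h_{\xu}(\xu)\).
This is Theorem~\ref{thm:apple} with \(\nu=-\normal(\xu)\).

\section{Examples}

The proofs are now complete. Two examples explain the hypotheses.

\subsection{Equilibria beyond the rim}
\label{sec:rim}

On the unit sphere with \(\sigma=-1\), let \(\Iu\) be a small open cap centered at \(\xu\), and let \(\xl=-\xu\) and \(\Il=-\Iu\).
These are pimples that satisfy every hypothesis listed in \cite[Thm.~18]{MGM}.
The set \(\Pol=\{\chi[x,-x]\mid x\in\Iu\}\) is not compact.
If \(x\) lies just outside the closed cap, then \(\chi[x,-x]\) is an equilibrium at an arbitrarily small positive distance from \(\Pol\).
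So \(\Pol\) is not asymptotically stable, and compactness cannot be deleted from Theorem~\ref{thm:lemon}.

Our argument also covers the noncompact sets for which the conclusion is true, given analyticity near their closure.

\begin{proposition}\label{prop:closure}
  Under Assumption~\ref{ass:edge}, let \(\X\) be analytic near the closure \(\overline{\Pol}\).
  Then \(\Pol\) is asymptotically stable if and only if there is \(\delta>0\) such that \(V(\chi)>0\) whenever \(0<\dist(\chi,\Pol)<\delta\).
\end{proposition}

\begin{proof}
  The function \(V\) vanishes on the compact set \(\overline{\Pol}\), and the distances to \(\Pol\) and to \(\overline{\Pol}\) agree.
  Sufficiency is therefore Proposition~\ref{prop:lyapunov}, with \(\Omega=\{\dist(\cdot,\Pol)<\delta\}\) and \(S=\overline{\Pol}\).
  Conversely, suppose that the solution from a point \(\chi\notin\overline{\Pol}\) approaches \(\Pol\).
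  It is not constant, so \(V\) decreases strictly along it, with limit \(0\). Hence \(V(\chi)>0\).
\end{proof}

\begin{remark}\label{rem:hausdorff}
  Read literally, \cite[Def.~7]{MGM} uses the Hausdorff distance from \(\{\chi\}\) to \(S\),
  which is \(\sup_{\eta\in S}\norm{\chi-\eta}\) and is at least half the diameter of \(S\).
  If \(S\) has two or more points, that definition holds vacuously for small \(\delta\).
  If \(S\) is a single point, it is compact and the definition agrees with Definition~\ref{def:stable}.
  Our theorems therefore imply the four statements of \cite{MGM} under the literal reading as well, with no added hypothesis.
\end{remark}

\subsection{A rippled apple}

Let \(f\) be smooth near \(0\in\R^n\), with a strict local minimum \(f(0)=0\).
Let \(\Hn\) contain the graphs of \(1+f\) and \(-1-f\) over a small ball, and let \(\sigma=1\).
The points \(\xu=(0,1)\) and \(\xl=(0,-1)\) satisfy the geometric hypothesis of Theorem~\ref{thm:apple}.
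If \(\nabla f(q)=0\), the chord from \((q,1+f(q))\) to \((q,-1-f(q))\) is normal to \(\Hn\) at both ends.
Placing the two groups at these ends gives an equilibrium.

For \(n=1\) and \(f(q)=e^{-1/q^2}\bigl(2+\sin(q^{-3})\bigr)\), a flat oscillating function of a familiar kind,
such equilibria accumulate at \(\chi^*\). So analyticity cannot be weakened to \(C^\infty\).
For analytic \(f\), the same construction shows that Theorem~\ref{thm:apple} itself implies
that every strict local minimizer of an analytic function is an isolated critical point.
Any proof of the theorem must therefore establish or quote at least this case of Corollary~\ref{cor:critical}.

\section{Conclusions}

For a connected network on a locally analytic hypersurface, with a compact polarized set in the repulsive case,
the four stability criteria of \cite{MGM} follow from two elementary facts.
The disagreement function is locally a sum of nonnegative edge terms,
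and the roots of a polynomial can be followed holomorphically as long as they do not split.
The argument gives convergence to the polarized set, which is what the criteria assert.
It gives neither a rate nor convergence to a single point of a continuum of equilibria.
For those questions the \L{}ojasiewicz inequality remains the natural tool.

\begin{thebibliography}{10}

\bibitem{MGM}
L.~Mi, J.~Gon\c{c}alves, and J.~Markdahl,
``Asymptotically stable polarization of multi-agent gradient flows over manifolds,'' arXiv:2301.04877, 2023.
All statement numbers and comments refer to this version.
A journal version appeared as ``Polarization of multi-agent gradient flows over manifolds with application to opinion dynamics,''
\emph{IEEE Trans. Automat. Control}, pp.~1288--1295, 2024, doi:10.1109/TAC.2023.3281980.

\bibitem{Markdahl}
J.~Markdahl, ``Consensus seeking gradient descent flows on boundaries of convex sets,'' arXiv:1912.08170, 2019.

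\bibitem{AK}
P.-A. Absil and K.~Kurdyka, ``On the stable equilibrium points of gradient systems,''
\emph{Systems Control Lett.}, vol.~55, no.~7, pp.~573--577, 2006.

\bibitem{Feehan}
P.~M.~N. Feehan, ``Resolution of singularities and geometric proofs of the \L{}ojasiewicz inequalities,'' arXiv:1708.09775, 2017.

\bibitem{Yoshizawa}
S.~Yoshizawa, ``Information geometry of gradient flows,'' arXiv:2608.21152, 2026.

\bibitem{SS}
J.~Sou\v{c}ek and V.~Sou\v{c}ek, ``Morse--Sard theorem for real-analytic functions,''
\emph{Comment. Math. Univ. Carolinae}, vol.~13, no.~1, pp.~45--51, 1972.

\bibitem{Parusinski}
A.~Parusi\'nski, ``Algebro-geometric equisingularity of Zariski,'' arXiv:2010.08927, 2020.

\bibitem{PP}
A.~Parusi\'nski and L.~P\u{a}unescu,
``Arcwise analytic stratification, Whitney fibering conjecture and Zariski equisingularity,'' arXiv:1503.00130, 2015.

\bibitem{GH}
P.~Griffiths and J.~Harris, \emph{Principles of Algebraic Geometry}. Wiley, 1978.

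\bibitem{Altafini}
C.~Altafini, ``Consensus problems on networks with antagonistic interactions,''
\emph{IEEE Trans. Automat. Control}, vol.~58, no.~4, pp.~935--946, 2013.

\end{thebibliography}
\end{document}
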